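\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,stmaryrd,enumerate,tikz}
\usepackage{hyperref}

\newcommand{\FO}{\mathrm{FO}}
\newcommand{\eH}{\mathrm{H}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\pind}{\perp\!\!\!\perp}
\newcommand{\cpind}{\perp\!\!\!\perp_{\mathrm c}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\dcl}{\operatorname{dcl}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tu}[1]{\mathbf{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Stability of entropy logic and elimination of the
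Boolean negation over a fixed finite structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability of entropy logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how much of entropy logic with the Boolean negation can be expressed
without negation. We work in probabilistic team semantics over a fixed finite
structure with at least two elements, all named by constants. First, we show
that entropy logic is polynomially stable: a team that satisfies a formula up
to an error $\varepsilon$ in the entropy atoms lies within
$O(\varepsilon^\alpha)$ of a team that satisfies it exactly, where $\alpha>0$
depends on the formula and the structure. We then add an atom for a compact arc
of the natural logarithm, and classify all further extensions by atoms that are
topologically closed and definable in the real exponential field. Their rate of
stability is a complete invariant of their expressivity, and they form a chain
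with continuum many members. The least member is the only polynomially stable
one. The greatest is obtained by adding relative entropy, and it expresses
exactly the closed properties of entropy logic with the Boolean negation.
Finally, deciding whether a formula with negation is expressible in the least
member is Turing equivalent to Tarski's exponential function problem.
\keywords{Probabilistic team semantics \and Entropy \and Expressivity \and
\L ojasiewicz inequality \and Real exponential field}
\end{abstract}

\section{Introduction}

In probabilistic team semantics, formulas describe probability distributions
over assignments \cite{DHKMV18}. Its central logic is probabilistic
independence logic $\FO(\cpind)$, which is closely tied to real arithmetic
\cite{HHKKV19,HKBV20}. Hannula, Hirvonen, Kontinen, Mahmood, Meier, and Virtema
\cite{source} introduced \emph{entropy logic} $\FO(\eH)$, whose atoms state that
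two tuples of variables have the same Shannon entropy. They proved that it
contains $\FO(\cpind)$, and that its extension $\FO(\eH,\sim)$ by the Boolean
negation is contained in second-order logic over the reals with a logarithm.

They also showed that negation strengthens $\FO(\cpind)$, because a
negation-free formula defines a topologically closed set of teams
\cite[Prop.~4]{source}. Over a fixed structure, closedness is the only
obstruction to removing negation from $\FO(\cpind,\sim)$. This is a consequence
of the finiteness theorem of semialgebraic geometry (Remark~\ref{rem:ind}). We
ask the corresponding question for entropy: \emph{what, apart from closedness,
prevents the elimination of the Boolean negation?}

The answer involves \emph{stability}, that is, how close an approximate solution
must be to an exact one. For conditional information inequalities, bounds linear
in the error can fail \cite{KR13,KS22}, while explicit error terms are known for
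several conditional Ingleton inequalities \cite{MR25,Csirmaz26}. For polynomial
constraints on a fixed alphabet, the \L ojasiewicz inequality always gives a
power bound. Entropy, however, leads into the real exponential field $\Rexp$
\cite{AKNS20}, where the general \L ojasiewicz inequalities \cite{Loi95,DM96}
allow bounds as weak as the reciprocal of an iterated logarithm. Logarithmic
error bounds do occur for the exponential cone \cite{LLP23}, and already the
equation $x=-s\,x\ln x$ has the exponentially flat branch $x=e^{-1/s}$.

In this paper, we fix a finite structure with at least two elements, all named
by constants, and prove the following.
\begin{enumerate}[1.]
\item Every formula of $\FO(\eH)$ obeys a power bound
(Theorem~\ref{thm:stable}). So does every conditional information inequality
that is valid on a fixed alphabet (Corollary~\ref{cor:info}).
\item Let $\FO(\eH,\ln)$ extend $\FO(\eH)$ by an atom for the function
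$\ln(1+x)$ on $[0,1]$. Consider its extensions by closed atoms that are
definable in $\Rexp$ without parameters. One such extension is contained in
another if and only if it is at least as stable (Theorem~\ref{thm:main}). Hence
these logics form a chain, and we describe all its members.
\item A formula of $\FO(\eH,\sim)$ is expressible in $\FO(\eH,\ln)$ if and only
if it is closed and adding it as an atom preserves polynomial stability. The
relative entropy atom $\KL(\tu x\|\tu y)\le1$ fails this test. Once it is added,
every closed formula can be written without negation (Theorem~\ref{thm:neg}).
\end{enumerate}
The second result depends on entropy: it is false with independence atoms in
place of entropy atoms (Remark~\ref{rem:ind}). Figure~\ref{fig:chain} summarises
the classification.

Our approach is modelled on van den Dries's valuation-theoretic proof of the
finiteness theorem \cite{vdD82}. Lemmas~\ref{lem:step} and~\ref{lem:rigid} adapt
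the embedding argument of van den Dries, Macintyre, and Marker \cite{DMM94}.
Lemma~\ref{lem:lift} is a variant of the work of F.-V.\ and S.~Kuhlmann on
residue fields of exponential Hardy fields \cite{KK03,KK2}. Related liftings for
the restricted exponential appear in \cite{BG26}. We prove these lemmas in the
form that we need. To our knowledge, the inequality of Theorem~\ref{thm:loj} and
the classification derived from it are new.

\begin{figure}[t]
\centering
\resizebox{\linewidth}{!}{\begin{tikzpicture}
\node (a) at (0,0) {$\FO(\eH)$};
\node (b) at (2.5,0) {$\FO(\eH,\ln)$};
\node (c) at (5.7,0) {$\FO(\eH,\ln,G_\omega)$};
\node (d) at (9,0) {$\FO(\eH,\ln,\KL)$};
\node (e) at (12,0) {$\FO(\eH,\sim)$};
\draw[->] (a)--(b); \draw[->>] (b)--(c); \draw[->>] (c)--(d); \draw[->>] (d)--(e);
\node at (0,-.7) {$t^\alpha$};
\node at (2.5,-.7) {$t^\alpha$};
\node at (5.7,-.7) {iterates of $\omega$};
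\node at (9,-.7) {iterates of $1/\ln(1/t)$};
\node at (12,-.7) {not closed};
\end{tikzpicture}}
\caption{Expressivity over a fixed structure (top) and rates of stability
(bottom). Double arrows are strict inclusions. Here $\omega$ is any intermediate
rate, and $G_\omega$ is the atom given by Lemma~\ref{lem:realise}.}
\label{fig:chain}
\end{figure}

\section{Preliminaries}

We write $I=[0,1]$ and $\eta(x)=-x\ln x$, with $\eta(0)=0$. Note that
$0\le\eta(x)\le\sqrt x$ on $I$. Distances in $I^n$ are taken in the maximum
norm, and $d(x,S)$ is the distance from $x$ to $S$. We put $d(x,\emptyset)=1$
and $\max\emptyset=0$. \emph{Definable} means definable in
$\Rexp=(\R,+,\times,<,\exp)$ without parameters, unless stated otherwise.

\subsection{Probabilistic team semantics}

Throughout, $\A$ is a finite structure with universe $A$ in which every element
is named by a constant. Two distinct elements are called $0$ and $1$. A
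\emph{team} over $k$ variables is a probability distribution on $A^k$, that is,
a point $\X$ of the simplex $\Delta_k\subseteq I^{A^k}$. We write $|\X_\delta|$
for the probability of a first-order condition $\delta$, and $P_{\tu x}$ for the
distribution of a tuple $\tu x$. We assume that quantified variables are fresh.
The semantics is as follows.
\begin{itemize}
\item[] A first-order literal holds in $\X$ iff it holds on the support of $\X$.
\item[] $\X\models\phi\wedge\psi$ iff $\X\models\phi$ and $\X\models\psi$.
\item[] $\X\models{\sim}\phi$ iff $\X\not\models\phi$.
\item[] $\X\models\phi\vee\psi$ iff $\X\models\phi$, or $\X\models\psi$, or
$\X=\lambda\mathbb Y+(1-\lambda)\mathbb Z$ with $0<\lambda<1$,
$\mathbb Y\models\phi$, and $\mathbb Z\models\psi$.
\item[] $\X\models\exists x\phi$ iff some extension of $\X$ by $x$ satisfies
$\phi$.
\item[] $\X\models\forall x\phi$ iff the extension of $\X$ by an independent
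uniform $x$ satisfies $\phi$.
\end{itemize}
Thus a disjunct of weight zero imposes no condition, as in the translation of
\cite[Thm.~9]{source}. The truth of a formula depends only on the distribution
of its free variables. For $\phi(v_1,\dots,v_k)$, let
$\sem\phi\subseteq\Delta_k$ be the set of teams satisfying $\phi$. We write
$\cL\le_\A\cL'$ if every set defined by a formula of $\cL$ is also defined by a
formula of $\cL'$.

The entropy of $\tu x$ is $\eH(\tu x)=\sum_{\tu a}\eta(P_{\tu x}(\tu a))$, and
$\FO(\eH)$ extends first-order logic by the atoms $\eH(\tu x)=\eH(\tu y)$. It
expresses independence $\tu x\pind\tu y$ \cite[Cor.~15]{source}. It therefore
also expresses marginal identity $\tu x\approx\tu y$, which states that
$P_{\tu x}=P_{\tu y}$ \cite[Thm.~10]{HHKKV19}.

\subsection{The real exponential field}

We assume the basics of o-minimality \cite{vdD98}. Let $T$ be the theory of
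$\Rexp$, and let $T_0$ be the theory of the real field with $\exp$ restricted to
$I$. The letters $M,N$ denote models of $T$, and $S(M)$ is the interpretation of
a definable set $S$ in $M$. The definable closure $\dcl(B)$ of $B\subseteq M$ is
an elementary substructure of $M$. A definable property holds for all small
$s>0$ if and only if it holds for some positive infinitesimal in some model.

A \emph{submodel} of $M$ is an elementary substructure in the language of $T_0$.
It is \emph{logarithmic} if it contains the logarithms of its positive elements.
We write $K\gen a$ for the submodel generated by $K$ and $a$. We write
$\rk(K'/K)$ for the least number of elements that generate $K'$ over $K$. The
restrictions of $\exp$ to $[-n,n]$ and of $\ln$ to $[1/n,n]$ are definable in
$T_0$ for every $n$.

A convex subring $\cO$ of $M$ is a valuation ring. Its maximal ideal $\m$ is
convex and consists of infinitesimals. The smallest such ring is the ring $\Fin$
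of elements bounded by an integer. For a submodel $L$, the \emph{value group}
$\Gamma_\cO(L)=L^{>0}/(L^{>0}\cap\cO^\times)$ is a vector space over $\Q$. A
\emph{lift} of $L$ is a submodel $K\subseteq L\cap\cO$ with
$L\cap\cO\subseteq K+\m$. We use the following known results.

\begin{proposition}\label{prop:facts}
\begin{enumerate}[(a)]
\item $T$ and $T_0$ are model complete and o-minimal \cite{Wilkie96}.
\item Every definable function $\R\to\R$ is eventually bounded by an iterate of
$\exp$ \cite{DM94}.
\item A logarithmic submodel of $M$ that is closed under $\exp$ is a model of
$T$, and hence an elementary substructure of $M$ (\cite{Ressayre93}; see also
\cite[(4.10)]{DMM94} and \cite[Prop.~4.10]{BG26}).
\item Every submodel $L$ has a lift, and every submodel contained in $L\cap\cO$
extends to a lift of $L$ \cite[(2.12)]{DL95}.
\item (Wilkie inequality \cite[Sect.~5]{vdD97}.) If $K\subseteq K'$ are lifts of
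$L$ and $L'=L\gen a$, respectively, then
\[
\rk(K'/K)+\dim_\Q\Gamma_\cO(L')/\Gamma_\cO(L)\le1.
\]
\end{enumerate}
\end{proposition}
Items (d) and (e) apply to every convex subring, because $T_0$ is polynomially
bounded with rational exponents \cite{vdD86}.

\section{Closed extensions of entropy logic}

In this section, we introduce the logics to be classified and describe the sets
that they define. For a variable $z$, we abbreviate $|\X_{z=0}|$ by $[z]$.

\begin{definition}
A \emph{closed atom} is a closed definable set $S\subseteq\Delta_k$. The formula
$S(\tu x)$ holds iff $P_{\tu x}\in S$. The \emph{logarithm atom} is the closed
atom stating that $[y]=\ln(1+[x])$. A \emph{closed extension} is a logic
$\FO(\eH,\ln,\cS)$, obtained from $\FO(\eH)$ by adding the logarithm atom and a
set $\cS$ of closed atoms.
\end{definition}

An \emph{$\eta$-polynomial} is a function
$p(x_1,\dots,x_n,\eta(x_1),\dots,\eta(x_n))$ on $I^n$, where $p$ is a real
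polynomial. An \emph{$\eta$-equation} is an equation $f=0$, where $f$ is an
$\eta$-polynomial with integer coefficients. Finitely many $\eta$-equations
combine into one by summing squares.

Let $\cS$ be a family of closed definable subsets of cubes $I^n$. We write
$\cP(\cS)$ for the class of sets defined from $\eta$-equations and conditions
$x\in S$, with $S\in\cS$, by conjunction and existential quantification over
$I$. Its members are compact and definable. It is closed under finite unions:
if $S,S'$ are nonempty, then $x\in S\cup S'$ iff there are $y\in S$ and
$y'\in S'$ with $\sum_i(x_i-y_i)^2\cdot\sum_i(x_i-y'_i)^2=0$. Weak polynomial
inequalities are available through slack variables. For $|A|^k>n$, the map
\begin{equation}\label{eq:iota}
\iota\colon I^n\to\Delta_k,\qquad
\iota(x)=\bigl(x_1/n,\dots,x_n/n,\,1-\textstyle\sum_ix_i/n,\,0,\dots,0\bigr)
\end{equation}
turns any closed definable $S\subseteq I^n$ into a closed atom $\iota S$ with
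$\cP(\{\iota S\})=\cP(\{S\})$. We may therefore use such sets as atoms.

\begin{proposition}\label{prop:code}
Let $S\subseteq\Delta_k$.
\begin{enumerate}[(i)]
\item $S$ is defined by a formula of $\FO(\eH,\ln,\cS)$ iff $S\in\cP(\cS)$.
\item $S$ is defined by a formula of $\FO(\eH,\sim)$ iff $S$ is definable.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{From formulas to sets.} For (ii), the semantic clauses are first-order
over $\Rexp$. For (i), let $W$ be a vector of weights of total mass $w\le1$. We
express ``$w=0$ or $W/w\models\phi$'' by induction on $\phi$, using auxiliary
variables for the marginals $W_{\tu x}$.
\begin{enumerate}[1.]
\item For a literal, the weights of the assignments that violate it are zero.
\item For a conjunction, we impose both conditions. For a disjunction, we write
$W=W'+W''$ and impose one condition on each summand.
\item For $\exists x$, the vector $W$ is the marginal of a new vector $W'$. For
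$\forall x$, we require $|A|\,W'(\tu a,b)=W(\tu a)$ for all $\tu a,b$.
\item For an entropy atom, we require
\begin{equation}\label{eq:atom}
\textstyle\sum_{\tu a}\eta(W_{\tu x}(\tu a))-\sum_{\tu b}\eta(W_{\tu y}(\tu b))=0.
\end{equation}
For $w>0$, the left side equals $w(\eH(\tu x)-\eH(\tu y))$, computed in $W/w$.
\item For a closed atom $S'$, either $w=0$, or $W_{\tu x}=wq$ for some $q\in S'$.
\end{enumerate}
The logarithm atom belongs to $\cP(\emptyset)$. Indeed, with $r=(1+x)/2$, we
have $y=\ln(1+x)$ iff $ry=2r\eta(1/2)-\eta(r)$.

\emph{From sets to formulas.} Call $S\subseteq I^n$ \emph{coded} if some formula
$\theta(z_1,\dots,z_n)$ holds in exactly the teams with
$([z_1],\dots,[z_n])\in S$. A fresh variable $z$ can receive any value
$[z]\in I$. Hence coded sets are closed under conjunction and existential
quantification, and also under complement if $\sim$ is available.

For quantifier-free first-order $\delta,\delta'$, let $\delta\approx\delta'$
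abbreviate
\[
\exists u\exists u'\bigl(((\delta\wedge u=0)\vee(\neg\delta\wedge u=1))\wedge
((\delta'\wedge u'=0)\vee(\neg\delta'\wedge u'=1))\wedge u\approx u'\bigr),
\]
with $\neg$ pushed down to the atoms. It states that
$|\X_\delta|=|\X_{\delta'}|$. Let
$\chi=\bigwedge_{\tu a\in A^k}(\tu v=\tu a)\approx(z_{\tu a}=0)$. If
$\phi(\tu v)$ defines $S\subseteq\Delta_k$, then $\exists\tu v(\phi\wedge\chi)$
codes it. If $\theta$ codes $S$, then $\exists\tu z(\theta\wedge\chi)$ defines
it. So it suffices to study coded sets.

The formula $z=0$ codes $[z]=1$. With
$\xi=((x'=0)\approx(x=0))\wedge((y'=0)\approx(y=0))$, the formulas
\begin{align*}
&\exists x'y'\bigl(\xi\wedge(x'\ne0\vee y'\ne0)\wedge((x'=0\vee y'=0)\approx(z=0))\bigr),\\
&\exists x'y'\bigl(\xi\wedge x'\pind y'\wedge((x'=0\wedge y'=0)\approx(z=0))\bigr)
\end{align*}
code $[x]+[y]=[z]$ and $[x][y]=[z]$. Every integer polynomial equation is then
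coded: move the negative terms to the other side, and scale by a power of $1/2$
so that all partial sums lie in $I$. As above, coded sets are thus closed under
finite unions.

Let $\beta(x)=\eta(x)+\eta(1-x)$. For $c,x\in I$, the distributions
$(c/2,c/2,1-c,0)$ and $(c,1-c)\otimes(x,1-x)$ on $\{0,1\}^2$ have entropies
$\beta(c)+c\ln2$ and $\beta(c)+\beta(x)$. Applying an entropy atom to their
product shows that the relation $\beta(x)=c\ln2$ is coded in $\FO(\eH)$.

For (i), the logarithm atom now codes $\ln2$, and hence the graph of $\beta$. On
$[1/2,1]$ we have $\eta(x)=x\ln(1+y)$, where $x(1+y)=1$. On $[0,1/2]$ we have
$\eta(x)=\beta(x)-\eta(1-x)$. So the graph of $\eta$ is coded, and with it every
member of $\cP(\cS)$.

For (ii), identify $\R$ with $(0,1)$ by a semialgebraic bijection over $\Q$. By
the closure properties above, every subset of a cube that is definable in
$(\R,+,\times,<,\beta/\ln2)$ is coded. The derivative of $\beta/\ln2$ is
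$\log_2((1-x)/x)$. Hence this structure defines $\log_2$, and also
$\ln=\log_2/\log_2'(1)$. \qed
\end{proof}

\section{Logarithmic places}

In this section, we characterise $\cP(\cS)$ by a preservation property. The
relevant maps send all elements below some infinitesimal threshold to zero.

\begin{definition}
Let $K$ be a logarithmic submodel of $M$, possibly $M$ itself. A \emph{place}
from $K$ to $N$ is a ring homomorphism $h\colon\cO\to N$ such that $\cO$ is a
convex subring of $K$, the kernel of $h$ is the maximal ideal $\m$ of $\cO$, and
$h(\ln a)=\ln h(a)$ for every positive unit $a$ of $\cO$.
\end{definition}

Here $\ln a\in\cO$, since $|\ln a|\le\max\{a,1/a\}$. A place preserves $\le$,
because the nonnegative elements of $\cO$ are squares. It commutes with $\eta$
on $I$: this is clear for units, and for $a\in\m$ it follows from
$\eta(a)\le\sqrt a\in\m$. We write $a\equiv b$ if all coordinates of $a-b$ lie
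in $\m$. A place from $M$ to $N$ \emph{preserves} $S$ if
$h(S(M))\subseteq S(N)$. If no domain is mentioned, a place goes from some model
of $T$ to another.

\begin{lemma}\label{lem:extend}
Let $K$ be a logarithmic submodel of $M$, and let $g\colon K\cap I(M)\to I(N)$
preserve all $\eta$-equations. Then $g$ extends to a place from $K$ to $N$. If
only $0$ is mapped to $0$, this place is a field embedding of $K$.
\end{lemma}

\begin{proof}
The ring $K\cap\Fin$ is generated by $K\cap I(M)$, so $g$ extends to a
homomorphism on it. Let $\mathfrak p$ be the kernel, and extend the homomorphism
to the localisation $\cO$ at $\mathfrak p$. This ring is convex in $K$, since it
contains $K\cap\Fin$. For a unit $0<a\le1$ we have $\ln a=-\eta(a)/a$, so the
extension commutes with $\ln$ at $a$ and at $1/a$. If only $0$ is mapped to $0$,
then $\mathfrak p=0$ and $\cO=K$. \qed
\end{proof}

\begin{lemma}\label{lem:pres}
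A definable set $S\subseteq I^n$ belongs to $\cP(\cS)$ iff every place that
preserves all members of $\cS$ preserves $S$.
\end{lemma}

\begin{proof}
The direction from left to right is immediate. For the converse, let
$a\in S(M)$. Add to $T$ a constant for each element of $I(M)$. Add axioms saying
that the constants lie in $I$ and satisfy all $\eta$-equations and all
memberships in sets of $\cS$ that hold in $M$. By Lemma~\ref{lem:extend}, every
model of this theory yields a place that preserves $\cS$. So the theory implies
that the constants for $a$ name a point of $S$. By compactness, there is
$Z\in\cP(\cS)$ with $a\in Z(M)$ and $Z\subseteq S$. As $M$ and $a$ were
arbitrary, compactness shows that finitely many such sets $Z$ cover $S$. \qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $K$ be a logarithmic submodel of $M$, and let $x\in K$ with $e^x\notin K$.
Every positive element of $K\gen{e^x}$ has the form $c\,e^{qx}r$, where
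$c\in K^{>0}$, $q\in\Q$, and $r\in K\gen{e^x}$ is a unit of $\Fin$. In
particular, $K\gen{e^x}$ is logarithmic.
\end{lemma}

\begin{proof}
Suppose that $e^x=cr$ with $c\in K^{>0}$ and $r\in\Fin^\times$. Then
$\ln r=x-\ln c$ is a finite element of $K$, so $r\in K$, a contradiction. Hence
$e^x$ is nonzero in $\Gamma_\Fin(K\gen{e^x})/\Gamma_\Fin(K)$. By
Proposition~\ref{prop:facts}(e), it spans this space. Finally,
\begin{equation}\label{eq:log}
\ln(c\,e^{qx}r)=\ln c+qx+\ln r,
\end{equation}
and $\ln r$ is $T_0$-definable from $r$. \qed
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $K$ be a logarithmic submodel of $M$, and let $g\colon K\to N$ be a field
embedding that commutes with $\ln$. For every definable $U$ and every tuple $a$
from $K$, we have $a\in U(M)$ iff $g(a)\in U(N)$.
\end{lemma}

\begin{proof}
The map $g$ preserves the order and the restricted exponential, so it is
$T_0$-elementary by model completeness. By Zorn's lemma, we may assume that it
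has no proper extension satisfying the hypotheses. Suppose that $x\in K$ and
$e^x\notin K$. For $c\in K^{>0}$, we have $c<e^x$ iff $\ln c<x$ iff
$g(c)<e^{g(x)}$, and likewise for $>$. By o-minimality, $g$ extends to a
$T_0$-elementary map on $K\gen{e^x}$ that sends $e^x$ to $e^{g(x)}$. This map
commutes with $\ln$ by \eqref{eq:log}, which contradicts maximality. Thus $K$
and $g(K)$ are closed under $\exp$. By Proposition~\ref{prop:facts}(c), $g$ is
an isomorphism between elementary substructures of $M$ and $N$. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Let $R$ be an elementary substructure of $\Rexp$, and let $M=\dcl(R\cup\{u\})$,
where $u$ is a positive infinitesimal. Let $\cO$ be a convex subring of $M$ that
contains $1/u$. Then there is a place $h\colon\cO\to M$ that fixes $R$ and $u$
and satisfies $h(a)\equiv a$ for all $a\in\cO$.
\end{lemma}

\begin{proof}
Put $x_0=1/u$ and $x_{i+1}=\ln x_i$. These elements are infinite and
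$x_{i+1}^n<x_i$ for all $n$, so they are linearly independent in
$\Gamma_\Fin(M)$. By Proposition~\ref{prop:facts}(e), $x_0,\dots,x_i$ span
$\Gamma_\Fin(R\gen{x_0,\dots,x_i})$. As in \eqref{eq:log}, it follows that
$K_0=R\gen{x_0,x_1,\dots}$ is logarithmic. Moreover $K_0\subseteq\cO$, since
every $x_i$ is a unit of $\cO$.

Consider the pairs $(K,L)$ of logarithmic submodels such that $K\supseteq K_0$
and $K$ is a lift of $L$. One such pair is $(K_0,K_0)$, and Zorn's lemma gives a
maximal one. We claim that its $L$ is closed under $\exp$. Suppose that $x\in L$
and $e^x\notin L$. The submodel $L'=L\gen{e^x}$ is logarithmic by
Lemma~\ref{lem:step}.
\begin{enumerate}[1.]
\item Assume $\Gamma_\cO(L')\ne\Gamma_\cO(L)$. Extend $K$ to a lift $K'$ of
$L'$. Then $K'=K$ by Proposition~\ref{prop:facts}(e), so $(K,L')$ is a larger
pair.
\item Otherwise $e^x/c\in\cO^\times$ for some $c\in L^{>0}$. Then
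$x-\ln c\in L\cap\cO$, so $x-\ln c=y+\epsilon$ with $y\in K$ and
$\epsilon\in L\cap\m$. Since $e^\epsilon\in L\cap\cO^\times$, the element $e^y$
is a unit of $\cO$ that lies in $L'\setminus L$. By Lemma~\ref{lem:step},
$K\gen{e^y}$ is logarithmic and contained in $\cO$. Extend it to a lift $K'$ of
$L'$. As $\rk(K'/K)\le1$, we have $K'=K\gen{e^y}$, so $(K',L')$ is a larger
pair.
\end{enumerate}
This proves the claim, and Proposition~\ref{prop:facts}(c) gives $L=M$. Thus
$\cO=K\oplus\m$, and we let $h$ be the projection onto $K$. A positive unit has
the form $a=h(a)(1+\epsilon)$ with $\epsilon\in\m$. Since $\ln h(a)\in K$ and
$\ln(1+\epsilon)\in\m$, we obtain $h(\ln a)=\ln h(a)$. \qed
\end{proof}

\section{Polynomial stability of $\FO(\eH)$}

In this section, we show that approximate solutions of entropy formulas are
close to exact ones. A team \emph{$\varepsilon$-satisfies} $\phi\in\FO(\eH)$ if
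it satisfies $\phi$ when each entropy atom is read as
$|\eH(\tu x)-\eH(\tu y)|\le\varepsilon$, the other clauses being unchanged.

\begin{theorem}\label{thm:stable}
For every $\phi\in\FO(\eH)$ there are $c,\alpha>0$, depending on $\phi$ and
$\A$, such that $d(\X,\sem\phi)\le c\,\varepsilon^\alpha$ whenever $\X$
$\varepsilon$-satisfies $\phi$.
\end{theorem}

We derive this from a \L ojasiewicz inequality with a power exponent.

\begin{theorem}\label{thm:loj}
Let $f$ be an $\eta$-polynomial with zero set $Z\subseteq I^n$. There are
positive integers $c,\kappa$ such that $d(x,Z)^\kappa\le c\,|f(x)|$ for all
$x\in I^n$.
\end{theorem}

\begin{proof}
We may assume that $Z\ne I^n$. For small $s>0$, put
\[
\mu(s)=\min\{|f(x)| : x\in I^n,\ d(x,Z)\ge s\}>0.
\]
It suffices to find $\kappa$ with $\mu(s)\ge s^\kappa$ for all small $s$.
Suppose that there is none. By o-minimality, for every $\kappa$ we then have
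$\mu(s)<s^\kappa$ for all small $s$. Let $M=\dcl(\R\cup\{u\})$ for a positive
infinitesimal $u$. There is $a\in I(M)^n$ with $d(a,Z)\ge u$ and
$|f(a)|<u^\kappa$ for all $\kappa$.

Let $\cO$ consist of the elements bounded by a power of $1/u$. Then $f(a)\in\m$
and $u\notin\m$. The place $h$ of Lemma~\ref{lem:lift} fixes $\R$ and commutes
with $\eta$, so $f(h(a))=h(f(a))=0$. But $h(a)\equiv a$, which contradicts
$d(a,Z)\ge u$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:stable}]
For $\phi\in\FO(\eH)$, the proof of Proposition~\ref{prop:code} presents
$\sem\phi$ as the projection of the solution set of a finite system. The system
consists of linear equations and equations of the form \eqref{eq:atom}. If $\X$
$\varepsilon$-satisfies $\phi$, the witnessing teams give a point above $\X$
that solves the linear equations exactly and the others up to $\varepsilon$. The
sum of the squares of all equations is thus $O(\varepsilon^2)$ at this point.
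Apply Theorem~\ref{thm:loj} and project. \qed
\end{proof}

\begin{corollary}\label{cor:info}
Let $\ell_0,\dots,\ell_r$ be real linear combinations of joint entropies of $k$
random variables with values in $A$. Suppose that $\ell_1=\dots=\ell_r=0$
implies $\ell_0\ge0$ on $\Delta_k$. Then there are $c,\alpha>0$ such that
$\ell_0\ge-c\,(|\ell_1|+\dots+|\ell_r|)^\alpha$ on $\Delta_k$.
\end{corollary}

\begin{proof}
If the premises have no solution, the claim follows from compactness. Otherwise,
introduce variables for the marginals and apply Theorem~\ref{thm:loj} to the
premises. It remains to note that $\eta$, and hence $\ell_0$, is H\"older
continuous. \qed
\end{proof}

The next lemma is the key to the classification. Any definable property of the
image of a point under a place has a certificate in $\cP(\emptyset)$, and this
certificate can be pulled back.

\begin{lemma}\label{lem:transfer}
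Let $h$ be a place from $M$ to $N$, let $U\subseteq I^n$ be definable, and let
$a\in I(M)^n$ with $h(a)\in U(N)$. There is a set $Z\subseteq I^{n+1}$ in
$\cP(\emptyset)$ such that
\begin{enumerate}[(i)]
\item $(x,s)\in Z$ and $s>0$ imply $x\in U$, and
\item $Z(M)$ contains a point $(b,t)$ with $b\equiv a$ and $t\notin\m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=h(\cO)$. The place maps a lift of $M$ isomorphically onto $K$, respecting
the restricted exponential. So $K$ is a model of $T_0$, and hence a submodel of
$N$. It is logarithmic by the definition of a place.

Add to $T$ a constant for each element of $K\cap I(N)$. Add axioms saying that
the constants lie in $I$, that they satisfy all $\eta$-equations true in $K$,
and that the constants for nonzero elements are nonzero. By
Lemma~\ref{lem:extend}, every model of this theory receives an embedding of $K$
that commutes with $\ln$. By Lemma~\ref{lem:rigid}, the theory therefore implies
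that the constants for $h(a)$ name a point of $U$.

Finitely many axioms suffice for this implication. Replace the constants in them
and the constants for $h(a)$ by variables $y$. Keep the $\eta$-equations among
these axioms, and add equations that identify $x$ with the variables for $h(a)$.
Add one more equation, saying that $s$ is the product of the variables that
stand for nonzero elements. Combine all of these into one $\eta$-equation
$f(x,s,y)=0$, and let $Z$ be the projection of its solution set to $(x,s)$. Then
(i) holds.

By construction, $f$ has a zero $(h(a),s_0,y_0)$ over $K\cap I(N)$ with $s_0>0$.
Choose preimages $s_1,y_1$ of $s_0,y_0$ with coordinates in $I(M)$. Then
$f(a,s_1,y_1)\in\m$. The inequality of Theorem~\ref{thm:loj} for $f$ is a
sentence of $T$, and $\m$ is convex and prime. So $f$ has a zero
$(b,t,y_2)\equiv(a,s_1,y_1)$ over $I(M)$. Since $h(t)=s_0>0$, we obtain (ii).
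\qed
\end{proof}

\section{Classification of the closed extensions}

In this section, we show that the expressivity of a closed extension is
determined by its stability. We first define stability in a way that does not
depend on the choice of atoms.

A \emph{modulus} is the germ at $0$ of a definable nondecreasing function
$\omega\colon[0,\varepsilon]\to I$ with $\lim_{t\to0}\omega(t)=0$. By
o-minimality, moduli are linearly ordered by comparison near $0$, and every
nonzero modulus is continuous and invertible near $0$. We write $\omega^j$ for
the $j$-th iterate of $\omega$.

\begin{definition}
A \emph{scale} is a downward closed set of moduli that contains $\sqrt t$ and is
closed under composition. For formulas $\phi,\psi$ that define closed subsets of
$\Delta_k$, let
\[
\omega_{\phi,\psi}(t)=\max\{d(\X,\sem{\phi\wedge\psi}) : \X\in\Delta_k,\
d(\X,\sem\phi)\le t,\ d(\X,\sem\psi)\le t\}.
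\]
The \emph{scale $\Omega(\cL)$ of a logic $\cL$} with closed atoms is the least
scale that contains $\omega_{\phi,\psi}$ for all $\phi,\psi\in\cL$.
\end{definition}

Each $\omega_{\phi,\psi}$ is a modulus, by compactness of $\Delta_k$. It
measures how far a team that nearly satisfies two formulas can be from
satisfying both. Scales are linearly ordered by inclusion. The least one
consists of the moduli bounded by some $t^\alpha$ with $\alpha>0$. If this is
$\Omega(\cL)$, we call $\cL$ \emph{polynomially stable}. For $\omega\ge\sqrt t$,
the moduli bounded by an iterate of $\omega$ form a scale $\gen\omega$.

\begin{theorem}\label{thm:main}
For closed extensions $\cL$ and $\cL'$, we have $\cL\le_\A\cL'$ iff
$\Omega(\cL)\subseteq\Omega(\cL')$. Moreover, every scale is the scale of some
closed extension.
\end{theorem}

For the proof, we pass to cubes. For closed definable $S,S'\subseteq I^n$, put
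\[
\omega_{S,S'}(t)=\max\{d(x,S\cap S') : x\in I^n,\ d(x,S)\le t,\ d(x,S')\le t\}.
\]
Let $\Omega(\cS)$ be the least scale that contains $\omega_{S,S'}$ for all
$S,S'\in\cP(\cS)$. Then $\Omega(\cS)=\Omega(\FO(\eH,\ln,\cS))$. Indeed,
$\omega_{\phi,\psi}\le\omega_{\sem\phi,\sem\psi}$. Conversely, the map
\eqref{eq:iota} satisfies $|x-y|/n\le|\iota x-\iota y|\le|x-y|$. So if
$\phi,\psi$ define $\iota S,\iota S'$, then
$\omega_{S,S'}\le n\,\omega_{\phi,\psi}\le\sqrt{\omega_{\phi,\psi}}$ near $0$.

A place $h$ \emph{respects} a modulus $\omega$ if $\omega(t)\in\m$ for all
$t\ge0$ in $\m$. The moduli respected by $h$ form a scale, which we denote by
$\Omega(h)$.

\begin{proposition}\label{prop:key}
A place $h$ preserves all members of $\cS$ iff $\Omega(\cS)\subseteq\Omega(h)$.
\end{proposition}

\begin{proof}
Let $h$ be a place from $M$ to $N$. Assume first that it preserves all members
of $\cS$, and hence of $\cP(\cS)$. Let $S,S'\in\cP(\cS)$ and $0\le t\in\m$.
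Suppose that $a\in I(M)^n$ is within distance $t$ of both $S(M)$ and $S'(M)$.
Then $h(a)$ is the image of a point of $S(M)$, and also of a point of $S'(M)$.
So $h(a)\in(S\cap S')(N)$. Lemma~\ref{lem:transfer} with $U=S\cap S'$ gives
$b\in(S\cap S')(M)$ with $b\equiv a$. Thus $d(a,S\cap S')\in\m$. Applying this
to a point at which the maximum is attained, we get $\omega_{S,S'}(t)\in\m$.

Assume then that $S\in\cS$, $a\in S(M)$, and $h(a)\notin S(N)$. Apply
Lemma~\ref{lem:transfer} with $U=I^n\setminus S$ to obtain $Z$ and $(b,t)$. The
sets $Z$ and $S\times I$ belong to $\cP(\cS)$, and their intersection lies in
$I^n\times\{0\}$. The point $(b,t)$ is within $|a-b|\in\m$ of both sets, but its
distance from their intersection is at least $t\notin\m$. Hence $h$ does not
respect $\omega_{Z,S\times I}$. \qed
\end{proof}

It remains to construct enough places and enough atoms.

\begin{lemma}\label{lem:separate}
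Let $\Omega$ be a scale and let $\omega\notin\Omega$ be a modulus. There is a
place $h$ with $\Omega\subseteq\Omega(h)$ and $\omega\notin\Omega(h)$.
\end{lemma}

\begin{proof}
Let $t$ be a positive infinitesimal and put $u=\omega(t)$. Since $\omega$ is
invertible, $M=\dcl(u)$ contains $t$. Let
\[
\m=\{a\in M : |a|\le\omega'(t)\text{ for some }\omega'\in\Omega\}.
\]
This is a convex ideal of $\Fin$ that consists of infinitesimals. It is prime,
because it contains the square roots of its positive elements. The localisation
$\cO$ of $\Fin$ at $\m$ is thus a convex subring with maximal ideal $\m$. We
have $t\in\m$ and $u\notin\m$, so $1/u\in\cO$. Lemma~\ref{lem:lift}, with
$R=\dcl(\emptyset)$, gives a place with domain $\cO$. It does not respect
$\omega$. It respects every member of $\Omega$, because $\Omega$ is closed under
composition. \qed
\end{proof}

The graph of $\omega$ need not have the scale $\gen\omega$, since the lower
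order terms of $\omega$ may be very flat. We remove such terms with a place.

\begin{lemma}\label{lem:realise}
For every modulus $\omega\ge\sqrt t$, there is a continuous increasing definable
function on an interval $[0,\varepsilon]$ whose graph $G_\omega\subseteq I^2$
satisfies $\Omega(\{G_\omega\})=\gen\omega$.
\end{lemma}

\begin{proof}
Let $\rho$ be the inverse of $\omega$, so that $\rho(s)\le s^2$ near $0$. Let
$M=\dcl(u)$ for a positive infinitesimal $u$. The elements bounded by some
$1/\rho^j(u)$ form a convex subring $\cO$. Take $h\colon\cO\to M$ from
Lemma~\ref{lem:lift}, and put $w=h(\rho(u)/2)$. Then $h(w)=w$. Since $\rho(u)$
is a unit of $\cO$, we have $0<w<\rho(u)$. Write $w=\sigma(u)$ with $\sigma$
definable and $\sigma(0)=0$. On some interval $[0,\varepsilon_0]$ with
$\varepsilon_0$ rational, $\sigma$ is continuous and strictly increasing, and
$\sigma(s)\le\rho(s)\le s^2$.

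Apply Lemma~\ref{lem:transfer} to the point $(u,w)$ and the graph $U$ of
$\sigma$ on $[0,\varepsilon_0]$. We obtain $Z\in\cP(\emptyset)$ and
$(u',\sigma(u'),t)\in Z(M)$ with $u'\equiv u$ and $t\notin\m$. So
$t\ge\rho^j(u)$ for some $j$. Moreover $u/2\le u'\le2u$, whence $\rho(u')\le u$
and $t\ge\rho^{j+1}(u')$. As $u'$ is a positive infinitesimal, there is a
rational $0<\varepsilon\le\varepsilon_0$ such that
\begin{equation}\label{eq:cert}
\forall s\in(0,\varepsilon]\ \exists t\ge\rho^{j+1}(s)\colon\ (s,\sigma(s),t)\in Z.
\end{equation}
Let $G_\omega$ be the graph of $\sigma$ on $[0,\varepsilon]$.

We claim that every place $g$ that respects $\omega$ preserves $G_\omega$. Let
$\mathfrak n$ be its kernel, and let $0\le s\le\varepsilon$. If
$s\in\mathfrak n$, then $g$ maps $(s,\sigma(s))$ to $(0,0)\in G_\omega$.
Otherwise $\rho^{j+1}(s)\notin\mathfrak n$, because
$s=\omega^{j+1}(\rho^{j+1}(s))$. So the witness $t$ in \eqref{eq:cert} has
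$g(t)>0$. Since $g$ preserves $Z$, Lemma~\ref{lem:transfer}(i) gives
$g(\sigma(s))=\sigma(g(s))$. This proves the claim. By
Proposition~\ref{prop:key}, every place that respects $\omega$ respects all of
$\Omega(\{G_\omega\})$. Lemma~\ref{lem:separate} now gives
$\Omega(\{G_\omega\})\subseteq\gen\omega$.

Conversely, $G_\omega$ meets $I\times\{0\}$ only at the origin. For small $t$,
the point $(\omega(t),\sigma(\omega(t)))$ of $G_\omega$ is within $t$ of
$I\times\{0\}$. Hence $\omega\le\omega_{G_\omega,I\times\{0\}}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\cS$ and $\cS'$ be the sets of additional atoms of $\cL$ and $\cL'$. If
$\cL\le_\A\cL'$, then $\Omega(\cL)\subseteq\Omega(\cL')$ by definition.
Conversely, assume that $\Omega(\cS)\subseteq\Omega(\cS')$. By
Proposition~\ref{prop:key}, every place that preserves all members of $\cS'$
preserves all members of $\cS$. So $\cP(\cS)\subseteq\cP(\cS')$ by
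Lemma~\ref{lem:pres}, and $\cL\le_\A\cL'$ by Proposition~\ref{prop:code}.

Given a scale $\Omega$, let
$\cS=\{G_\omega : \omega\in\Omega,\ \omega\ge\sqrt t\}$. Then
$\Omega\subseteq\Omega(\cS)$ by Lemma~\ref{lem:realise}. By
Proposition~\ref{prop:key}, a place that respects all of $\Omega$ preserves each
member of $\cS$, and hence respects all of $\Omega(\cS)$. So
$\Omega(\cS)\subseteq\Omega$ by Lemma~\ref{lem:separate}. \qed
\end{proof}

\begin{corollary}\label{cor:chain}
The following hold up to equivalence over $\A$.
\begin{enumerate}[(i)]
\item The closed extensions form a chain, into which $(\R,<)$ embeds.
\item $\FO(\eH,\ln)$ is the only polynomially stable closed extension.
\item For every closed atom $S$, of any arity, there is $\omega$ such that
$\FO(\eH,\ln,S)$ is equivalent to $\FO(\eH,\ln,G_\omega)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Scales form a chain. In the coordinate $\ell=\ln\ln(1/t)$, the modulus
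$\sqrt t$ acts as $\ell\mapsto\ell-\ln2$. For rational $0<q<1$, let $\omega_q$
be the modulus that acts as $\ell\mapsto\ell-\ell^q$. If $q<q'$, then
$\ell-j\ell^q>\ell-\ell^{q'}$ for every $j$ and all large $\ell$. So
$\omega_{q'}\notin\gen{\omega_q}$. The scales $\bigcup_{q<r}\gen{\omega_q}$
therefore increase strictly with the real number $r\in(0,1)$.

(ii) The map $\cL\mapsto\Omega(\cL)$ is an order isomorphism, so the least
closed extension corresponds to the least scale.

(iii) By the proof of Theorem~\ref{thm:main}, $S$ is interdefinable with a
family of sets $G_\omega$. A definition of $S$ uses finitely many of them, and
the one with the largest $\omega$ defines the others. \qed
\end{proof}

\section{Relative entropy and the Boolean negation}

In this section, we identify the top of the chain. For tuples of equal length,
let
\[
\KL(\tu x\|\tu y)=\sum_{\tu a}P_{\tu x}(\tu a)
\ln\frac{P_{\tu x}(\tu a)}{P_{\tu y}(\tu a)}\in[0,\infty],
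\]
with the usual conventions at zero. This function is lower semicontinuous, so
$\KL(\tu x\|\tu y)\le1$ is a closed atom. We write $\FO(\eH,\ln,\KL)$ for the
closed extension by these \emph{relative entropy atoms}.

\begin{theorem}\label{thm:neg}
Let $\phi\in\FO(\eH,\sim)$.
\begin{enumerate}[(i)]
\item $\phi$ is equivalent over $\A$ to a formula of $\FO(\eH,\ln,\KL)$ iff
$\sem\phi$ is closed.
\item $\phi$ is equivalent over $\A$ to a formula of $\FO(\eH,\ln)$ iff
$\sem\phi$ is closed and $\FO(\eH,\ln,\sem\phi)$ is polynomially stable.
\end{enumerate}
The relative entropy atom for two pairs of variables is expressible over $\A$ in
$\FO(\eH,\sim)$, but not in $\FO(\eH,\ln)$.
\end{theorem}

\begin{proof}
For $s,x\in I$, the distribution $(s,1-s,0,0)$ on $\{0,1\}^2$ has relative
entropy $s\ln(1/x)$ with respect to $(sx,1-s,s(1-x),0)$. So the set
\[
E=\{(s,x)\in I^2 : s=0\text{ or }x\ge e^{-1/s}\}
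\]
belongs to $\cP(\{\KL\})$, where $\KL$ is the atom for two pairs. It meets
$I\times\{0\}$ only at the origin. The points $(s,e^{-1/s})$ show that
$\omega_{E,I\times\{0\}}$ is at least $\lambda(t)=1/\ln(1/t)$. Since $\lambda$
is not bounded by any $t^\alpha$, the last claim follows from
Proposition~\ref{prop:code}(ii) and Corollary~\ref{cor:chain}(ii).

Let $\omega$ be any nonzero modulus, with inverse $\rho$. By
Proposition~\ref{prop:facts}(b), $1/\rho(1/y)\le\exp^j(y)$ for some $j$ and all
large $y$. Taking $y=1/\omega(t)$ gives $\omega\le\lambda^j$. Hence the scale of
$\FO(\eH,\ln,\KL)$ contains every modulus. If $\sem\phi$ is closed, then it is a
closed atom by Proposition~\ref{prop:code}(ii), and Theorem~\ref{thm:main} shows
that $\FO(\eH,\ln,\KL)$ expresses it. Conversely, formulas of closed extensions
define closed sets. This proves (i), and (ii) follows from
Corollary~\ref{cor:chain}(ii). \qed
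\end{proof}

\begin{remark}
In (i), the logarithm atom can be replaced by the atoms $\eH(\tu x)=1$, which
fix the unit of entropy. We use the coding from Proposition~\ref{prop:code}. If
$\beta(x)=c\ln2$, then $(x,1-x)\otimes(1/2,1/2)$ has entropy $(1+c)\ln2$.
Setting this equal to $1$ codes $\ln2$, and hence $\beta$. For $x\in[1/3,2/3]$,
require that $s,s'\ge1/4$, that $(s,x^3)$ and $(s',(1-x)^3)$ lie in $E$, and
that $x/s+(1-x)/s'=3\beta(x)$. These conditions are satisfiable, and they force
$\ln x=-1/(3s)$. Finally, $\ln(1+y)=\ln((1+y)/3)-\ln(1/3)$.
\end{remark}

\begin{remark}\label{rem:ind}
The situation for independence atoms is different. A closed set defined in
$\FO(\cpind,\sim)$ is semialgebraic without parameters. By the finiteness
theorem \cite[Thm.~2.7.2]{BCR98}, it is a finite union of sets given by weak
polynomial inequalities with real algebraic coefficients. The coding in
Proposition~\ref{prop:code} then defines it in $\FO(\cpind)$.

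Moreover, the analogue of Theorem~\ref{thm:main} fails. For $p\in\{2,3\}$,
extend $\FO(\cpind)$ by the logarithm atom and the atom $[y]=[x]^{\sqrt p}$. The
sets that it defines are definable in a polynomially bounded structure with
field of exponents $\Q(\sqrt p)$ \cite{Miller94}. So the two logics are both
polynomially stable, but they are incomparable.
\end{remark}

\section{Complexity of eliminating the negation}

We now consider the problem $\mathsf{ELIM}_\A$: given $\phi\in\FO(\eH,\sim)$,
decide whether it is equivalent over $\A$ to a formula of $\FO(\eH,\ln)$. A
search for such a formula can only confirm the positive instances.
Theorem~\ref{thm:neg} supplies finite certificates for the negative ones.

\begin{theorem}
$\mathsf{ELIM}_\A$ is Turing equivalent to the theory of $\Rexp$. In particular,
it is decidable if Schanuel's conjecture holds.
\end{theorem}

\begin{proof}
The translations in Proposition~\ref{prop:code} are effective. With an oracle
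for $T$, first test whether $\sem\phi$ is closed, and reject if it is not. Then
run two searches in parallel. The first looks for an equivalent formula of
$\FO(\eH,\ln)$. The second looks for $S,S'\in\cP(\{\sem\phi\})$ for which the
sentence
\[
\exists\alpha>0\ \exists\varepsilon>0\ \forall t\in(0,\varepsilon)\colon\
\omega_{S,S'}(t)\le t^\alpha
\]
is false in $\Rexp$. By Theorem~\ref{thm:neg}(ii), exactly one search succeeds.

Conversely, fix a definable set $U\subseteq\Delta_1$ that is not closed. From a
sentence $\chi$ we can compute a formula of $\FO(\eH,\sim)$ that defines
$\emptyset$ if $\Rexp\models\chi$, and $U$ otherwise. It is a positive instance
iff $\Rexp\models\chi$. The last claim follows from the theorem of Macintyre and
Wilkie that Schanuel's conjecture implies the decidability of $T$ \cite{MW96}.
\qed
\end{proof}

\section{Conclusion}

Over a fixed finite structure, formulas of entropy logic tolerate small errors
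with a polynomial loss. Once a compact arc of the logarithm is available,
closedness and stability are the only obstructions to removing the Boolean
negation, and the rate of stability determines the expressivity of every closed
extension.

Our translations and constants depend on the structure, and the proof of
Theorem~\ref{thm:loj} gives no bound on the exponent. It would be interesting to
know how fast the exponent of a fixed formula can decrease as the universe
grows. We have also not classified the extensions of $\FO(\eH)$ that are not
required to express the logarithm atom.

\end{document}
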